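\documentclass[11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PTc}{\mathcal{P}_{T^\perp}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
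\newcommand{\dia}{\diamond_{\bf \Phi}}
\newcommand{\TT}{\textup{TTNN}}
\newcommand{\ol}{\overline}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill $\Box$\par\medskip}

\begin{document}
\title{\Large\bf A Short Proof of Exact Robust Tensor Completion\\ by Transformed Tensor SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Song, Ng and Zhang that a convex program recovers an incoherent tensor of low transformed tubal rank from a random set of its entries, a constant fraction of which are corrupted. The proof uses no dual certificate, golfing scheme, derandomization of signs or matrix Bernstein inequality. A symmetrization of the objective function reduces the theorem to two norm estimates for a single tensor with independent entries, and both are proved in full. The same argument saves one logarithm in the rank condition and allows the corrupted values to be chosen after their locations are known.
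\end{abstract}

\section{Introduction}

Videos, hyperspectral images and similar data are naturally stored as third-order tensors. Such tensors often have low rank in a suitable sense, while some of their entries are missing and others are grossly wrong. Robust tensor completion asks for the low rank tensor when the locations of the wrong entries are unknown.

The theory began with matrices. Cand\`es and Recht \cite{CR} proved exact completion by nuclear norm minimization by means of a dual certificate. Gross \cite{Gross} introduced the golfing scheme, which builds the certificate from independent batches of samples, and Recht \cite{Recht} used it to give a short proof for uncorrupted entries. Cand\`es et al.\ \cite{CLMW} treated corrupted entries by combining golfing with a reduction from fixed to random signs. Li \cite{Li} extended this approach to $n\times n$ matrices of rank $r$ and incoherence $\mu$ sampled at a rate of order $\mu r\log^2 n/n$. Recently, Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} reached the optimal order $\mu r\log n/n$ for uncorrupted matrices, without the joint incoherence condition (\ref{joint}) below. Their certificates are a truncated Neumann series and a sum of U-statistics, respectively.

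For tensors, Kilmer and Martin \cite{KM} introduced the tensor singular value decomposition (SVD) based on the Fourier transform, and Kernfeld et al.\ \cite{KKA} extended it to other transforms. In the Fourier case, Jiang and Ng \cite{JN} gave an exact recovery theorem for robust tensor completion. Song, Ng and Zhang \cite[Theorem 2]{SNZ} gave the corresponding theorem for complex tensors and an arbitrary unitary transform. Their proof follows the route of \cite{CLMW,Li,JN}. It first reduces to random signs. It then needs three concentration inequalities for the sampling operator, two estimates for the random sign tensor, an optimality criterion for inexact certificates, and a golfing scheme with logarithmically many batches. To our knowledge this has remained the simplest route, and golfing is still used for newer robust tensor models \cite{Zhou}.

Our aim is a simpler proof of the theorem of \cite{SNZ}. The contributions are the following. (i) We bound the increase of the objective function directly, in all directions at once. Of the ingredients just listed, only the analogues of the two estimates for the sign tensor remain. (ii) The rank condition has one logarithm in place of two, and its dependence on the sampling ratio is explicit. (iii) With high probability, recovery holds simultaneously for all values of the corrupted entries.

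The tools are classical. Symmetrization by a second sample is due to Vapnik and Chervonenkis \cite{VC}. Lemma \ref{contr} is a form, for the absolute value, of the contraction principle of Ledoux and Talagrand \cite[Theorem 4.12]{LT}. Lemma \ref{spec} and its proof are taken, with minor changes, from Bandeira and van Handel \cite{BvH}. The closest earlier argument is the one for sampling the $\ell_1$-norm on a fixed subspace, due to Talagrand \cite{Tal} and simplified by Cohen and Peng \cite[Section 8]{CP}, in which one symmetrizes, contracts, and projects the random signs onto the subspace. Symmetrization and contraction have also been combined with the duality of the nuclear and spectral norms to obtain error bounds in noisy completion \cite{NW,KLT}. What we add is to use the projection on the tangent space and the duality on its complement. The two resulting errors are absorbed by the two terms of the objective function, and this yields exact recovery.

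Section \ref{sec:svd} recalls the transformed tensor SVD. Section \ref{sec:rec} states the recovery theorem and explains the idea of its proof, and Section \ref{sec:con} concludes. The proofs are in Appendices A and B.

\subsection{Notation and Preliminaries}

Calligraphic letters denote tensors and boldface letters denote matrices and vectors. For $\cA\in\C^{n_1\times n_2\times n_3}$, we write $\cA^{(k)}$ for the $k$-th frontal slice and $\cA_a$ for the entry at a position $a=(i,j,l)$. The tensor $\cD_a$ has entry $1$ at $a$ and $0$ elsewhere. The norms $\|\cA\|_1$, $\|\cA\|_F$ and $\|\cA\|_\infty$ are the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of the entries. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\langle{\bf A},{\bf B}\rangle=\tr({\bf A}^H{\bf B})$. For tensors, $\langle\cA,\cB\rangle=\sum_k\langle\cA^{(k)},\cB^{(k)}\rangle$. Logarithms are natural. We put
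\[
n_{(1)}=\max(n_1,n_2),\qquad n_{(2)}=\min(n_1,n_2),\qquad d=n_{(1)}n_3,\qquad N=n_1n_2n_3,
\]
so that $d\le N\le d^2$, and we exclude the trivial case $d=1$.

A random variable $X$ is symmetric if $X$ and $-X$ have the same distribution. We use the scalar Bernstein inequality \cite[Chapter 2]{BLM}: if the $X_a$ are independent, real and centered, with $|X_a|\le M$ and $\sum_a\EE X_a^2\le\sigma^2$, then
\begin{equation}\label{bern}
\PP\Big(\Big|\sum_aX_a\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2\sigma^2+2Mu/3}\Big),\qquad u>0.
\end{equation}
We also use the standard net bound \cite[Lemmas 5.2 and 5.4]{Ver}: there is a set $\Sigma_p$ of at most $9^p$ unit vectors in $\R^p$ such that every real symmetric $p\times p$ matrix ${\bf R}$ satisfies
\begin{equation}\label{net}
\|{\bf R}\|\le2\max_{{\bf x}\in\Sigma_p}|{\bf x}^T{\bf R}{\bf x}|.
\end{equation}

\section{Transformed Tensor Singular Value Decomposition}\label{sec:svd}

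Fix a unitary matrix ${\bf\Phi}\in\C^{n_3\times n_3}$. The transformed slices of $\cA$ and its block diagonal form are
\[
\hat\cA^{(k)}=\sum_{l=1}^{n_3}{\bf\Phi}_{kl}\,\cA^{(l)},\qquad
\ol\cA=\operatorname{blockdiag}\big(\hat\cA^{(1)},\dots,\hat\cA^{(n_3)}\big).
\]
The map $\cA\mapsto\ol\cA$ is a linear bijection onto the block diagonal matrices, and it preserves inner products. The definitions of \cite{KKA,SNZ} can be expressed through this map.

\begin{definition}
The ${\bf\Phi}$-product, the conjugate transpose, the spectral norm and the transformed tubal nuclear norm are given by
\[
\ol{\cA\dia\cB}=\ol\cA\;\ol\cB,\qquad \ol{\cA^H}=\ol\cA^{\,H},\qquad
\|\cA\|=\|\ol\cA\|,\qquad \|\cA\|_{\TT}=\|\ol\cA\|_*.
\]
The tubal rank of $\cA$ is the largest rank of a slice $\hat\cA^{(k)}$.
\end{definition}

In particular, $|\langle\cA,\cB\rangle|\le\|\cA\|\,\|\cB\|_{\TT}$. Let $\cL_0\in\C^{n_1\times n_2\times n_3}$ have tubal rank $r\ge1$. Taking an SVD of each transformed slice gives the skinny transformed tensor SVD
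\[
\cL_0=\cU\dia\cS\dia\cV^H,
\]
where $\hat\cU^{(k)}\in\C^{n_1\times r}$ and $\hat\cV^{(k)}\in\C^{n_2\times r}$ have orthonormal columns and $\hat\cS^{(k)}$ is diagonal and nonnegative. The orthogonal projections onto the tangent space $T$ and its complement are defined by
\[
\ol{\PTc(\cH)}=\big({\bf I}-\ol\cU\,\ol\cU^H\big)\,\ol\cH\,\big({\bf I}-\ol\cV\,\ol\cV^H\big),\qquad
\PT(\cH)=\cH-\PTc(\cH).
\]
We need the usual subgradient inequality, in the following form.

\begin{lemma}\label{subg}
For every $\cH\in\C^{n_1\times n_2\times n_3}$,
\[
\|\cL_0+\cH\|_{\TT}\ge\|\cL_0\|_{\TT}+\|\PTc(\cH)\|_{\TT}-\|\cU\dia\cV^H\|_\infty\|\cH\|_1.
\]
\end{lemma}

Appendix A recalls the proof.

\section{Recovery Results by Transformed Tensor SVD}\label{sec:rec}

We observe $\cL_0+\cE_0$ on a set $\Omega$ of positions. The error $\cE_0$ is supported on an unknown set $\Lambda\subseteq\Omega$ of corrupted positions. With $\PO$ denoting restriction to $\Omega$, the convex program is
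\begin{equation}\label{prog}
\min_{\cL,\,\cE}\ \|\cL\|_{\TT}+\lambda\|\cE\|_1\quad\textup{s.t.}\quad\PO(\cL+\cE)=\PO(\cL_0+\cE_0).
\end{equation}
The incoherence conditions are those of \cite{SNZ}. As there, $\vec{\bf e}_i$ is the tensor column whose transformed slices all equal the standard basis vector ${\bf e}_i$.

\begin{definition}
The tensor $\cL_0$ is incoherent with parameter $\mu$ if
\begin{equation}\label{inc}
\max_i\|\cU^H\dia\vec{\bf e}_i\|_F\le\sqrt{\frac{\mu r}{n_1}},\qquad
\max_j\|\cV^H\dia\vec{\bf e}_j\|_F\le\sqrt{\frac{\mu r}{n_2}},
\end{equation}
and
\begin{equation}\label{joint}
\|\cU\dia\cV^H\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2n_3}}.
\end{equation}
\end{definition}

We can now state the recovery theorem.

\begin{theorem}\label{main}
Let $\cL_0\in\C^{n_1\times n_2\times n_3}$ satisfy (\ref{inc}) and (\ref{joint}). Let $\Omega$ be a uniformly random set of $m=\rho n_1n_2n_3$ positions, and let $\Lambda$ contain each position of $\Omega$ independently with probability $\gamma$. Take $\lambda=1/\sqrt{\rho n_{(1)}n_3}$, and assume that
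\begin{equation}\label{cond}
r\le\frac{10^{-8}\rho\,n_{(2)}}{\mu\log(n_{(1)}n_3)}\qquad\textup{and}\qquad\gamma\le10^{-6}.
\end{equation}
Then, with probability at least $1-(n_{(1)}n_3)^{-10}$, the pair $(\cL_0,\cE_0)$ is the unique solution of (\ref{prog}) for every $\cE_0$ supported on $\Lambda$.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{SNZ} has the same model and the same $\lambda$. It asserts exact recovery with probability at least $1-c_1d^{-c_2}$ when
\[
r\le\frac{c_rn_{(2)}}{\mu(\log d)^2}\qquad\textup{and}\qquad\gamma\le c_\gamma.
\]
Since $\log d\ge1/2$, it follows from Theorem \ref{main} for every $\rho$, with $c_1=1$, $c_2=10$, $c_\gamma=10^{-6}$ and $c_r=10^{-8}\rho/2$. In the whole range $\rho\ge1/\log d$, one may take $c_r=10^{-8}$.
\end{remark}

\begin{remark}
The statement in \cite{SNZ} does not display a dependence of $c_r$ on $\rho$, and the proof there takes $\rho$ to be bounded below by a constant. No single $c_r$ can serve for all $\rho$. Indeed, the $n\times n\times1$ tensor of ones has $\mu=r=1$. If $m<n$, then some row is unobserved, and replacing it by zero lowers the objective in (\ref{prog}).
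\end{remark}

The idea of the proof is as follows. When $\cL_0$ is perturbed by $\cH$, the $\ell_1$-term gains $|\cH_a|$ at each clean observation and loses at most $|\cH_a|$ at each corrupted one. By Lemma \ref{subg}, the objective therefore grows on average by at least a constant times
\[
\|\PTc(\cH)\|_{\TT}+\lambda\rho\|\cH\|_1.
\]
Symmetrization and contraction replace the fluctuation about the average by a linear form $\lambda\re\langle\cW,\cH\rangle$, where $\cW$ has independent symmetric entries. Finally,
\begin{equation}\label{split}
\begin{split}
\re\langle\cW,\cH\rangle&=\re\langle\cW,\PTc(\cH)\rangle+\re\langle\PT(\cW),\cH\rangle\\
&\le\|\cW\|\,\|\PTc(\cH)\|_{\TT}+\|\PT(\cW)\|_\infty\|\cH\|_1.
\end{split}
\end{equation}
The same two functions of $\cH$ appear in both displays, so it is enough to bound the two numbers $\|\cW\|$ and $\|\PT(\cW)\|_\infty$. Appendix B carries this out.

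\section{Concluding Remarks}\label{sec:con}

We have proved exact robust tensor completion for an arbitrary unitary transform without constructing a dual certificate. The sample is never divided into batches, which saves a logarithm. The errors enter only through the triangle inequality, so their values may be adversarial. We have not optimized the constants, and we have kept the joint incoherence condition (\ref{joint}) of \cite{SNZ}.

\section*{Appendix A. Proof of Lemma \ref{subg}}

Let ${\bf U}_1{\bf S}_1{\bf V}_1^H$ be a compact SVD of $\ol{\PTc(\cH)}$, and put ${\bf Q}={\bf U}_1{\bf V}_1^H$, with ${\bf Q}={\bf 0}$ if $\PTc(\cH)=0$. Then $\ol\cU^H{\bf Q}={\bf 0}$ and ${\bf Q}\ol\cV={\bf 0}$. Hence $\|\ol\cU\,\ol\cV^H+{\bf Q}\|\le1$, and
\[
\|\cL_0+\cH\|_{\TT}\ge\re\big\langle\ol\cU\,\ol\cV^H+{\bf Q},\ \ol{\cL_0}+\ol\cH\big\rangle
=\|\cL_0\|_{\TT}+\|\PTc(\cH)\|_{\TT}+\re\langle\cU\dia\cV^H,\cH\rangle.
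\]
The last term is at least $-\|\cU\dia\cV^H\|_\infty\|\cH\|_1$. \qed

\section*{Appendix B. Proof of Theorem \ref{main}}

We first describe the sampling model, then prove three lemmas, and then give the main argument. Throughout,
\[
\theta=10^{-3},\qquad\nu=\frac{\mu r}{n_{(2)}},\qquad\kappa=\frac{\theta^2\rho}{\nu}.
\]
Condition (\ref{cond}) says that $\gamma\le\theta^2$ and $\kappa\ge100\log d$. In particular $\kappa\ge64$, so (\ref{joint}) gives
\begin{equation}\label{uv}
\|\cU\dia\cV^H\|_\infty\le\lambda\sqrt{\rho\nu}=\frac{\lambda\theta\rho}{\sqrt\kappa}\le\frac{\lambda\theta\rho}{8}.
\end{equation}

\subsection*{Sampling Schemes}

Encode the pair $(\Omega,\Lambda)$ by the weights
\[
\xi_a=\begin{cases}\theta,&a\in\Omega\setminus\Lambda,\\-1,&a\in\Lambda,\\0,&a\notin\Omega.\end{cases}
\]
Clean positions receive weight $\theta$, rather than $1$, to keep the variance small. We work in the Bernoulli model, in which the $\xi_a$ are independent and take these three values with probabilities $\rho(1-\gamma)$, $\rho\gamma$ and $1-\rho$. Since $\gamma\le\theta^2$,
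\begin{equation}\label{mom}
\EE\xi_a\ge\theta\rho/2,\qquad\EE\xi_a^2\le2\theta^2\rho.
\end{equation}
The model of Theorem \ref{main} is the Bernoulli model conditioned on $|\Omega|=m$. As $m=\rho N$ is a mode of the binomial variable $|\Omega|$, this condition has probability at least $1/(N+1)$. Returning to the model of the theorem thus multiplies the probability of any event by at most $N+1$.

\subsection*{Useful Lemmas}

The first lemma contains all that we use from (\ref{inc}).

\begin{lemma}\label{lev}
We have $\nu\ge1/n_{(1)}$, and $\|\PT(\cD_a)\|_F^2\le2\nu$ for every position $a$.
\end{lemma}

\pf The first condition in (\ref{inc}) reads $\sum_k\|(\hat\cU^{(k)})^H{\bf e}_i\|_2^2\le\mu r/n_1$. Summing over $i$ gives $\mu r\ge rn_3\ge1$, which proves the first claim. Next, $\ol{\PT(\cD_a)}$ is the sum of the mutually orthogonal matrices $\ol\cU\,\ol\cU^H\ol{\cD_a}$ and $({\bf I}-\ol\cU\,\ol\cU^H)\ol{\cD_a}\,\ol\cV\,\ol\cV^H$. For $a=(i,j,l)$, the $k$-th block of $\ol{\cD_a}$ is ${\bf\Phi}_{kl}{\bf e}_i{\bf e}_j^T$, and $|{\bf\Phi}_{kl}|\le1$. Therefore
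\[
\|\PT(\cD_a)\|_F^2\le\sum_k\Big(\|(\hat\cU^{(k)})^H{\bf e}_i\|_2^2+\|(\hat\cV^{(k)})^H{\bf e}_j\|_2^2\Big)\le\frac{\mu r}{n_1}+\frac{\mu r}{n_2},
\]
which is at most $2\nu$. \qed

The second lemma removes absolute values from a symmetric sum.

\begin{lemma}\label{contr}
Let $\cW$ be a real random tensor whose entries are independent, symmetric and finitely valued. Let $\psi$ be a norm on the complex space $\C^{n_1\times n_2\times n_3}$. Then
\[
\PP\Big(\exists\,\cH:\ \sum_a\cW_a|\cH_a|>2\psi(\cH)\Big)\le\PP\Big(\exists\,\cH:\ \re\langle\cW,\cH\rangle>\psi(\cH)\Big).
\]
\end{lemma}

\pf Write $x_a=\re\cH_a$. For $z\in\C$, the average of $|\re(\omega z)|$ over the circle $|\omega|=1$ is $(2/\pi)|z|$. Also $\psi(\omega\cH)=\psi(\cH)$ and $2/\pi>1/2$. Replacing $\cH$ by a suitable $\omega\cH$, we see that the event on the left implies
\[
\exists\,\cH:\ \sum_a\cW_a|x_a|>\psi(\cH).
\]
We now replace $|x_b|$ by $x_b$ for one position $b$ at a time, and show that the probability never decreases. Condition on $w=|\cW_b|$ and on all other entries of $\cW$. Then $\cW_b=\varepsilon w$ for a fair sign $\varepsilon$, and the events before and after the replacement are
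\[
\{\exists\,\cH:\ \varepsilon w|x_b|>g(\cH)\}\qquad\text{and}\qquad\{\exists\,\cH:\ \varepsilon wx_b>g(\cH)\},
\]
where $g$ does not depend on $\varepsilon$. If the first event holds for $\varepsilon=-1$, then the second holds for both signs, because $\pm wx_b\ge-w|x_b|$. If the first holds only for $\varepsilon=1$, then the second holds for at least one sign, because $w|x_b|$ is one of $\pm wx_b$. After all replacements the sum is $\sum_a\cW_ax_a=\re\langle\cW,\cH\rangle$. \qed

The third lemma is a known bound for matrices with independent entries \cite{BvH}. For completeness we include its proof, which is the comparison argument of \cite[Section 2]{BvH}.

\begin{lemma}\label{spec}
Let ${\bf X}\in\C^{n_1\times n_2}$ have independent symmetric entries with $|{\bf X}_{ij}|\le1$ and $\EE|{\bf X}_{ij}|^2\le t/n_{(1)}$, where $t\ge1$. Then $\PP(\|{\bf X}\|>200\sqrt t)\le2n_{(1)}e^{-t}$.
\end{lemma}

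\pf Let $q=\lceil t\rceil\le2t$ and ${\bf Y}=\left(\begin{smallmatrix}{\bf 0}&{\bf X}\\{\bf X}^H&{\bf 0}\end{smallmatrix}\right)$. Expand $\EE\tr({\bf Y}^{2q})$ over the closed walks of length $2q$ in the complete graph on $n_1+n_2$ vertices. By symmetry, a walk contributes only if it traverses every edge an even number of times. If such a walk visits $v$ vertices, then it uses at least $v-1$ and at most $q$ distinct edges. Hence $v\le q+1$, and its contribution has modulus at most $(t/n_{(1)})^{v-1}$. Let $s_v$ count these walks up to relabeling of the vertices. Then
\[
\EE\|{\bf X}\|^{2q}\le\EE\tr({\bf Y}^{2q})\le\sum_vs_v(2n_{(1)})^v(t/n_{(1)})^{v-1}\le2n_{(1)}\sum_vs_v(2q)^{v-1}.
\]
Let ${\bf R}$ be a symmetric $3q\times3q$ matrix with zero diagonal and independent fair signs above it. The same expansion gives
\[
3q\,\EE\|{\bf R}\|^{2q}\ge\EE\tr({\bf R}^{2q})=\sum_vs_v\,3q(3q-1)\cdots(3q-v+1)\ge3q\sum_vs_v(2q)^{v-1}.
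\]
For a unit vector ${\bf x}$, the variable ${\bf x}^T{\bf R}{\bf x}$ is a linear combination of independent signs with variance at most $2$. Its even moments can only increase if the signs are replaced by standard Gaussians, so $\EE({\bf x}^T{\bf R}{\bf x})^{2q}\le2^q(2q-1)!!\le(2q)^q$. By (\ref{net}),
\[
\EE\|{\bf X}\|^{2q}\le2n_{(1)}\EE\|{\bf R}\|^{2q}\le2n_{(1)}4^q9^{3q}(2q)^q\le2n_{(1)}(11664\,t)^q.
\]
Since $11664/200^2<1/e$, Markov's inequality completes the proof. \qed

\subsection*{The Main Argument}

\noindent{\bf Step 1: a sufficient condition for recovery.} Let $F$ be the event, determined by $\xi$, that some $\cH$ satisfies
\begin{equation}\label{bad}
\|\cH\|_1=1,\qquad\frac1\lambda\|\PTc(\cH)\|_{\TT}+\sum_a\xi_a|\cH_a|\le\frac{\theta\rho}{8}.
\end{equation}
Suppose that $F$ does not occur. Take any $\cE_0$ supported on $\Lambda$, and any pair $(\cL_0+\cH,\cE)$ that is feasible for (\ref{prog}). Since $\cE=\cE_0-\cH$ on $\Omega$, the triangle inequality gives
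\[
\|\cE\|_1-\|\cE_0\|_1\ge\sum_{a\in\Omega\setminus\Lambda}|\cH_a|-\sum_{a\in\Lambda}|\cH_a|\ge\sum_a\xi_a|\cH_a|.
\]
By Lemma \ref{subg} and (\ref{uv}), the objective at this pair exceeds the objective at $(\cL_0,\cE_0)$ by at least
\[
\|\PTc(\cH)\|_{\TT}+\lambda\sum_a\xi_a|\cH_a|-\frac{\lambda\theta\rho}{8}\|\cH\|_1.
\]
If $\cH\ne0$, this is positive, because $\cH/\|\cH\|_1$ does not satisfy (\ref{bad}). If $\cH=0$, then $\PO(\cE)=\cE_0$, so $\|\cE\|_1>\|\cE_0\|_1$ unless $\cE=\cE_0$. Thus $(\cL_0,\cE_0)$ is the unique solution, and it remains to bound $\PP(F)$.

\medskip
\noindent{\bf Step 2: symmetrization.} Let $\xi'$ be an independent copy of $\xi$, and put
\[
\cW_a=\xi'_a-\xi_a,\qquad\psi(\cH)=\frac1{2\lambda}\|\PTc(\cH)\|_{\TT}+\frac{\theta\rho}{16}\|\cH\|_1.
\]
The entries of $\cW$ are independent and symmetric. They satisfy $|\cW_a|\le2$ and, by (\ref{mom}), $\EE\cW_a^2\le4\theta^2\rho$.

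Fix a value of $\xi$ for which $F$ occurs, and fix an $\cH$ satisfying (\ref{bad}). The variable $Z=\sum_a\xi'_a|\cH_a|$ is at most $\theta$, so (\ref{mom}) gives
\[
\theta\rho/2\le\EE Z\le\theta\rho/4+\theta\,\PP(Z>\theta\rho/4).
\]
Hence $Z>\theta\rho/4$ with probability at least $\rho/4$. When this happens, (\ref{bad}) yields
\[
\sum_a\cW_a|\cH_a|>\frac{\theta\rho}4-\frac{\theta\rho}8+\frac1\lambda\|\PTc(\cH)\|_{\TT}=2\psi(\cH).
\]
Averaging over $\xi$, and then applying Lemma \ref{contr} and (\ref{split}), we obtain
\begin{equation}\label{red}
\begin{split}
\frac\rho4\,\PP(F)&\le\PP\Big(\exists\,\cH:\ \re\langle\cW,\cH\rangle>\psi(\cH)\Big)\\
&\le\PP\Big(\|\cW\|>\frac1{2\lambda}\Big)+\PP\Big(\|\PT(\cW)\|_\infty>\frac{\theta\rho}{16}\Big).
\end{split}
\end{equation}

\medskip
\noindent{\bf Step 3: the two norms.} For each $k$, the matrix ${\bf X}=\hat\cW^{(k)}/(2\sqrt{n_3})$ has the independent symmetric entries ${\bf X}_{ij}=\sum_l{\bf\Phi}_{kl}\cW_{ijl}/(2\sqrt{n_3})$. The rows of ${\bf\Phi}$ are unit vectors, so $|{\bf X}_{ij}|\le1$ by the Cauchy--Schwarz inequality, and $\EE|{\bf X}_{ij}|^2\le\theta^2\rho$. Apply Lemma \ref{spec} with $t=\theta^2\rho n_{(1)}$, which is at least $\kappa$ by Lemma \ref{lev}. Since $2\sqrt{n_3}\cdot200\sqrt t=0.4/\lambda$, a union bound over $k$ gives
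\begin{equation}\label{one}
\PP\Big(\|\cW\|>\frac1{2\lambda}\Big)\le2d\,e^{-\kappa}.
\end{equation}

The entry of $\PT(\cW)$ at a position $b$ is $\sum_ap_{ab}\cW_a$, where $p_{ab}=\langle\PT(\cD_b),\PT(\cD_a)\rangle$. By Lemma \ref{lev},
\[
|p_{ab}|\le2\nu,\qquad\sum_a|p_{ab}|^2=\|\PT(\cD_b)\|_F^2\le2\nu.
\]
If this entry has modulus greater than $\theta\rho/16$, then its real or imaginary part has modulus greater than $u=\theta\rho/24$. Apply (\ref{bern}) to both parts with $M=4\nu$ and $\sigma^2=8\theta^2\rho\nu$. Since
\[
\frac{u^2}{2\sigma^2+2Mu/3}=\frac{\kappa}{576\,(16\theta^2+\theta/9)}\ge\kappa,
\]
a union bound over $b$ gives
\begin{equation}\label{two}
\PP\Big(\|\PT(\cW)\|_\infty>\frac{\theta\rho}{16}\Big)\le4Ne^{-\kappa}.
\end{equation}

Finally, insert (\ref{one}) and (\ref{two}) into (\ref{red}), and return to the model of Theorem \ref{main}. Using $1/\rho\le N$, $d\le N\le d^2$ and $\kappa\ge100\log d$, we find that $F$ has probability at most
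\[
(N+1)\,\frac4\rho\,(2d+4N)\,e^{-\kappa}\le48N^3e^{-\kappa}\le48\,d^{-94}\le d^{-10}.
\]
This proves Theorem \ref{main}. \qed

\end{document}
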